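# Aging memory can destroy the controllability of viscoelastic bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscoelastic body with a smooth convolution kernel has the same sharp control time as the corresponding elastic body. We ask how far this extends to aging kernels $M(t,s)$, still independent of the space variable. It extends to Lipschitz kernels, and it fails at the Hölder exponent $1/2$. For every $\varepsilon>0$ we construct a kernel, locally of class $C^{1/2}$, for which the Dirichlet control problem is well posed but the closure of the reachable set has infinite codimension at every time. This holds in every dimension and for every body of depth greater than $\varepsilon$, even if the whole boundary is controlled. At one prescribed time, the same failure is caused by kernels which are arbitrarily small in $C^\alpha$, for any given $\alpha<1/2$.

The exponent is optimal. If the modulus of continuity of the kernel is $o(h^{1/2})$ and the problem is well posed, then approximate controllability holds after any time at which the elastic body is exactly controllable.

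## 1 Introduction

The subject of this paper is the control system

$$
w_{tt}=\mathcal Lw+\int_0^tM(t,s)\,\mathcal Lw(s)\,ds,\qquad \mathcal Lw=\nabla\cdot(a(x)\nabla w)+q(x)w, \tag{1.1}
$$

$$
w(0)=w_t(0)=0,\qquad w=f\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma .
$$

Here $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded region with $C^2$ boundary, and $\Gamma\subseteq\partial\Omega$ is nonempty and relatively open. The coefficients $a\in C^1(\bar\Omega)$ and $q\in C(\bar\Omega)$ are real, with $\min a>0$. We call $(\Omega,\Gamma,a,q)$ a *body*. Its *depth* is

$$
\sup_{x\in\Omega}\operatorname{dist}(x,\Gamma)\big/\max\sqrt a .
$$

A *kernel* is a real continuous function on $\Delta_T=\{0\le s\le t\le T\}$, or on the union of these triangles. The case $M=0$ is the *elastic system*.

Put $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $G_T=\Gamma\times(0,T)$. The problem is *well posed on* $[0,T]$ if $f\mapsto(w,w_t)$ is bounded from $L^2(G_T)$ to $C([0,T];X)$. The reachable set is then

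$$
R_M(T)=\{(w(T),w_t(T)):\ f\in L^2(G_T)\}.
$$

The system is *controllable* at time $T$ if $R_M(T)=X$, and *approximately controllable* if $R_M(T)$ is dense. The *sharp control time* is the infimum of the times at which it is controllable.

Pandolfi [13] showed that a convolution kernel $M(t-s)$ of class $H^2_{\rm loc}$ leaves the sharp control time unchanged when $d\le3$. He also recalls that Kim's earlier theorem [9], for control on the whole boundary, allows nonconvolution kernels. One might therefore expect that a memory which is independent of $x$ can never hide a state from the control. Our main result shows that it can.

**Theorem 1.** *For every $\varepsilon>0$ there is a kernel $M$ on $\{0\le s\le t<\infty\}$ with the following properties.*

- *$M\in C^{1/2}(\Delta_T)$ for every $T$, and $M$ vanishes near the diagonal and for $t-s\ge\varepsilon$.*
- *For every body and every $T$, the problem is well posed on $[0,T]$.*
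- *For every body of depth greater than $\varepsilon$ and every $T>0$, the closure of $R_M(T)$ has infinite codimension in $X$.*

At a single time, the kernel can also be made small.

**Theorem 2.** *Let $\varepsilon>0$, $T>0$ and $0<\alpha<1/2$. There are kernels of arbitrarily small norm in $C^\alpha(\Delta_T)$ such that the problem is well posed on $[0,T]$ for every body, and the closure of $R_M(T)$ has infinite codimension for every body of depth greater than $\varepsilon$.*

The first part of the next theorem shows that the regularity in Theorem 1 cannot be improved.

**Theorem 3.** *(a) Let the elastic system be controllable at time $T_0$, and let $T>T_0$. Let $M$ be a kernel for which the problem is well posed on $[0,T]$, and assume that*

$$
\omega(h):=\sup\{|M(t,s)-M(t',s)|:\ (t,s),(t',s)\in\Delta_T,\ |t-t'|\le h\}=o(h^{1/2}) \tag{1.2}
$$

*as $h\to0$. Then (1.1) is approximately controllable at time $T$.*

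*(b) Let $M$ be Lipschitz on every $\Delta_T$. Then the problem is well posed. If either (1.1) or the elastic system is controllable at time $T_0$, the other is controllable at every $T>T_0$. In particular, their sharp control times coincide.*

As in [13], no sign or monotonicity condition is imposed on the kernels, and we do not claim that our examples are dissipative. Part (a) asserts density only.

The equation in [13] also contains a term $2cw_t$. Let $J$ denote integration from $0$. This term is removed by replacing the Volterra operator $I+M$ with $(I-2cJ)^{-1}(I+M)$, which preserves Lipschitz continuity and (1.2). So Theorem 3 covers that equation too.

**Notations.** A kernel and its Volterra operator are denoted by the same letter. The constant $C$ may change from line to line. A hat denotes the Fourier transform, and $x_+=\max(x,0)$. We write $\gamma_a\phi=a\,\partial\phi/\partial\nu$ on $\Gamma$. Spaces are complexified when convenient, which does not change codimensions.

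### 1.1 References and known results

The closest results are those of Pandolfi [13] and Kim [9]. Kim treats smooth nonconvolution kernels with $a=1$, $q=0$ and $\Gamma=\partial\Omega$. Other positive results concern memory in a term of order zero [17], space-dependent kernels [6], and Riemannian manifolds [18]. For controllability of the displacement, [14] gives a compactness proof and explains how to remove the restriction $d\le3$. We know of no earlier example in which a continuous, space-independent kernel destroys approximate controllability of (1.1), and of no earlier uniqueness result under a condition as weak as (1.2).

Counterexamples of other kinds are known for equations without memory. Castro and Zuazua [3] disprove observability for strings with Hölder continuous density. Liao, Lü, Zhang and Zheng [11] construct smooth potentials, depending on $t$ and $x$, for which a wave vanishes on a specially designed region satisfying the geometric control condition. In our examples the perturbation is independent of $x$, the whole boundary may be controlled, and the invisible states form an infinite-dimensional space.

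Our kernels act as mirrors in time, turning an expanding wave into a contracting one. This is reminiscent of the instantaneous time mirrors of [1]. The simplest such kernel has jumps. We remove them with a continuous version of the complementary sequences of Golay, Shapiro and Rudin [7, 15].

We also use three classical devices: the finite propagation speed calculus of [4], the passage from a vanishing series to an entire function as in the theory of mean periodic functions [16], and the compactness–uniqueness argument of [2].

### 1.2 Preliminary information

Let $A$ be $\mathcal L$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. Let $\{\phi_n\}$ be a real orthonormal basis with $A\phi_n=-\lambda_n^2\phi_n$. Finitely many $\lambda_n^2$ may be nonpositive. We use the spectral norms on $H^1_0$ and $H^{-1}$, and put

$$
\Psi_n=\gamma_a\phi_n,\qquad f_n(t)=\int_\Gamma f(x,t)\Psi_n(x)\,d\Gamma .
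$$

As usual, the solution of (1.1) is $w=\sum w_n\phi_n$, where

$$
w_n''=-(I+M)(\lambda_n^2w_n+f_n),\qquad w_n(0)=w_n'(0)=0. \tag{1.3}
$$

We use two standard facts about the elastic system: it is well posed [10, 12], and its free solutions propagate with speed at most $\max\sqrt a$.

**Lemma 4.** *Suppose that, on $\Delta_T$, $M$ is the sum of a Lipschitz kernel and finitely many terms*

$$
\alpha(t)\beta(s)\,G(\pm t\pm s+c). \tag{1.4}
$$

*Here $\alpha,\beta$ are smooth, $G$ is continuous with compact support, $\lambda\hat G(\lambda)$ is bounded on $\mathbb R$, and each term vanishes for $s\ge t$. Then the problem is well posed on $[0,T]$ for every body.*

*Proof.* We claim that $\|My'\|_{L^2}\le C\|y\|_{L^2}$ for $y\in H^1(0,T)$ with $y(0)=0$. For the Lipschitz part, integrate by parts. For a term (1.4), extend $y$ evenly about $T$ and by zero outside $[0,2T]$. The integral in $s$ can then be taken over $\mathbb R$. Write $\beta y'=(\beta y)'-\beta'y$ and apply Plancherel's theorem.

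Thus $By=(I+M)^{-1}My'$ extends to a bounded causal operator on $L^2(0,T)$, and (1.3) becomes

$$
w_n''=-\lambda_n^2w_n-f_n+Bw_n'. \tag{1.5}
$$

Let $W=\sum(w_n,w_n')\phi_n$, summed over any finite set of indices, and let $W^0$ be the same sum for $M=0$. Duhamel's formula and causality give

$$
\|W(t)\|_X^2\le2\|W^0(t)\|_X^2+C\int_0^t\|W(s)\|_X^2\,ds,
$$

with $C$ independent of the set of indices. By Gronwall's inequality, $\sup\|W\|_X\le C\sup\|W^0\|_X$. The expansion of the elastic solution converges in $C([0,T];X)$, and the assertion follows. ∎

## 2 Moment equations and confined waves

Fix $T$, put $K(t,s)=M(T-s,T-t)$, and consider for $\lambda\in\mathbb C$ the equation

$$
z''+\lambda^2(I+K)z=0\qquad\text{on }[0,T]. \tag{2.1}
$$

Let $z$ solve (2.1) with $\lambda=\lambda_n$. Multiplying (1.3) by $z(T-t)$ and integrating by parts gives

$$
z(0)w_n'(T)+z'(0)w_n(T)=-\int_0^T\big((I+K)z\big)(t)\,f_n(T-t)\,dt. \tag{2.2}
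$$

For $\xi=\sum\xi_n\phi_n\in H_0^1$ and $\eta=\sum\eta_n\phi_n\in L^2$, let $z_n$ be the solution with $\lambda=\lambda_n$ and Cauchy data $(\xi_n,\eta_n)$ at $t=0$. Define

$$
\mathcal O(\xi,\eta)=\sum_n z_n(t)\Psi_n .
$$

Suppose that the problem is well posed. Since $I+K$ is invertible, (2.2) shows that this series converges in $L^2(G_T)$ and that $\mathcal O$ is bounded. It also shows that **$\ker\mathcal O$ is the annihilator of $R_M(T)$**, for the pairing $\langle w_t(T),\xi\rangle+\langle w(T),\eta\rangle$.

We relate $\ker\mathcal O$ to a property of $K$ which does not involve the body.

**Definition.** A *confined wave of radius $b$* is a nonzero even entire function $\lambda\mapsto Z(\cdot,\lambda)\in C^2([0,T])$ which solves (2.1) for every $\lambda$ and satisfies

$$
\max_t|Z(t,\lambda)|\le C\exp\big(b\,|\operatorname{Im}\lambda|+C|\lambda|^\kappa\big)\qquad\text{for some }\kappa\in(0,1). \tag{2.3}
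$$

By (2.1), $Z_{tt}$ and hence $Z_t$ obey bounds of the same form. When $K=0$, the function $\cos\lambda(t-T/2)$ is a confined wave of radius $T/2$.

**Lemma 5.** *Let the problem be well posed on $[0,T]$. If there is a confined wave whose radius $b$ is smaller than the depth of the body, then $\dim\ker\mathcal O=\infty$.*

*Proof.* Choose $b'>b$ and a ball $U\subset\Omega$ with $\operatorname{dist}(U,\Gamma)>b'\max\sqrt a$. Fix $\kappa'\in(\kappa,1)$. There is a nonzero even entire function bounded by

$$
C\exp\big((b'-b)|\operatorname{Im}\lambda|-c|\lambda|^{\kappa'}\big),\qquad c>0,
$$

namely the Fourier transform of an even Gevrey test function with small support [8, §1.3]. Multiply $Z$ by this function.

Next fix $N$. Dividing by suitable powers of $\lambda^2-\lambda_n^2$, we arrange that $Z(\cdot,\lambda_n)\ne0$ for $n\le N$. The new $Z$ is still even and entire, and it solves (2.1). By the Paley–Wiener theorem,

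$$
Z(t,\lambda)=\int_0^{b'}u(t,r)\cos\lambda r\,dr
$$

with $u$ continuous.

For $g=\sum g_n\phi_n\in C_0^\infty(U)$, put $z_n=g_nZ(\cdot,\lambda_n)$. The Cauchy data of these functions define an element $(\xi,\eta)\in H_0^1\times L^2$, and

$$
\mathcal O(\xi,\eta)(t)=\int_0^{b'}u(t,r)\,\gamma_a\Big(\sum_ng_n\cos(\lambda_nr)\phi_n\Big)\,dr .
$$

The inner series converges in $H^2(\Omega)$, uniformly in $r$. It is the free elastic solution with data $(g,0)$, so it vanishes near $\Gamma$ for $0\le r\le b'$. Hence $(\xi,\eta)\in\ker\mathcal O$.

If $(\xi,\eta)=0$, then $g_1=\dots=g_N=0$. So $\dim\ker\mathcal O$ is at least the rank of $g\mapsto(g_1,\dots,g_N)$ on $C_0^\infty(U)$. This rank tends to infinity with $N$, because the full sequence $(g_n)$ determines $g$. ∎

**Lemma 6.** *Let the problem be well posed on $[0,T]$, and let the elastic system be controllable at time $T_0$. If $\ker\mathcal O\neq\{0\}$, then there is a confined wave of radius $T_0/2$.*

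*Proof.* Put $b=T_0/2$. Take $(\xi,\eta)\in\ker\mathcal O$ and an index $k$ with $z_k\ne0$.

Apply (2.2) to the elastic system on $[0,T_0]$, with $z=\cos\lambda_n(t-b)$. By controllability, some control $f$ makes the left side equal to $-\delta_{nk}$ for all $n$. Set

$$
H(\lambda)=\int_0^{T_0}\cos\lambda(t-b)\,f(\cdot,T_0-t)\,dt,\qquad H_n(\lambda)=\int_\Gamma H(\lambda)\Psi_n\,d\Gamma .
$$

Then $H_n(\lambda_n)=\delta_{nk}$ and $\|H(\lambda)\|_{L^2(\Gamma)}\le Ce^{b|\operatorname{Im}\lambda|}$. Define

$$
\begin{aligned}
Z(\cdot,\lambda)&=(\lambda^2-\lambda_k^2)\sum_n\frac{H_n(\lambda)}{\lambda^2-\lambda_n^2}\,z_n\\
&=(\lambda^2-\lambda_k^2)\int_\Gamma H(\lambda)\,\mathcal O\big((\lambda^2+A)^{-1}\xi,(\lambda^2+A)^{-1}\eta\big)\,d\Gamma .
\end{aligned}
$$

All the singularities are removable. So $Z$ is an entire function of $\lambda^2$ with values in $L^2(0,T)$, and $Z(\cdot,\lambda_k)=z_k\neq0$.

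Inserting the $N$-th partial sum in the left side of (2.1) gives

$$
(\lambda^2-\lambda_k^2)(I+K)\int_\Gamma H(\lambda)\sum_{n\le N}z_n\Psi_n\,d\Gamma ,
$$

which tends to zero in $L^2(0,T)$. Hence $Z$ solves (2.1). It follows that $Z$ is entire with values in $C^2([0,T])$ and that $\|Z\|_\infty\le C(1+|\lambda|^2)\|Z\|_{L^2}$.

The resolvent estimate for $A$ gives

$$
\|Z(\cdot,\lambda)\|_{L^2}\le C(1+|\lambda|^2)\,e^{b|\operatorname{Im}\lambda|}\big/|\operatorname{Im}(\lambda^2)| .
$$

Apply the sub-mean inequality to $\log\|Z\|_{L^2}$ on unit discs in the variable $\mu=\lambda^2$. On such a disc, $|\operatorname{Im}\sqrt\mu|$ exceeds its value at the centre by at most $1$. The mean of $-\log|\operatorname{Im}\mu|$ is bounded above independently of the disc. So the denominator can be dropped, and (2.3) follows. ∎

## 3 Lack of controllability of aging systems

By Lemmas 4 and 5, it suffices to construct kernels of the form allowed in Lemma 4 which have confined waves of radius $\varepsilon$.

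### 3.1 A single reflection

The following lemma is proved in the Appendix.

**Lemma 7.** *For every $\delta>0$ there are real functions $G_1,G_2\in C^{1/2}(\mathbb R)$ supported in $[0,\delta]$, and a real even function $\sigma\in C^\infty(\mathbb R)$ supported in $[-\delta,\delta]$, such that*

$$
\lambda^2\big(|\hat G_1(\lambda)|^2+|\hat G_2(\lambda)|^2\big)=1-\hat\sigma(\lambda),\qquad\lambda\in\mathbb R. \tag{3.1}
$$

Write $\mathbf v_r(\lambda)=(\cos\lambda r,\ \lambda\sin\lambda r)^{\mathsf T}$. These are the Cauchy data of $\cos\lambda(r-t)$, a free wave of radius $r$ which is contracting. In the next lemma the wave contracts, expands, and is reflected before it regains its initial radius.

**Lemma 8.** *Let $0<r'<r$. There is a kernel $m\in C^{1/2}(\Delta_{2r})$, compactly supported in $\{0<s<t<2r\}$ and of the form allowed in Lemma 4, with the following property. The solution of $Z''+\lambda^2(I+m)Z=0$ with Cauchy data $\mathbf v_r$ at $t=0$ has Cauchy data $\mathbf v_{r'}$ at $t=2r$, and*

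$$
|Z(t,\lambda)|\le C(1+|\lambda|)\,e^{r|\operatorname{Im}\lambda|}.
$$

*Proof.* We prescribe $Z$ and then compute $m$.

*Step 1: the function $Z$.* Put

$$
p=\frac{r+r'}2,\qquad\delta=\frac{r-r'}{60},\qquad\tau=t-r-p,
$$

so that $p>30\delta$ and $p+30\delta=r$. For $j=1,2$ put

$$
s_j=r+10j\delta,\qquad y_j(t)=p+t-s_j .
$$

Choose a smooth function $\chi(t)$ equal to $0$ for $\tau\le-\delta$ and to $1$ for $\tau\ge\delta$. Choose smooth functions $\chi_j(t)$ supported in $|t-s_j|\le3\delta$ and equal to $1$ for $|t-s_j|\le2\delta$. The supports of $\chi_1,\chi_2,\chi$ are disjoint and occur in this order.

With $G_j$ from Lemma 7, let

$$
V_j(y)=\lambda\int G_j(u)\sin\lambda(y+u)\,du,
$$

so that $V_j''+\lambda^2V_j=0$. Define

$$
Z(t)=(1-\chi)\cos\lambda(p+\tau)+\chi\cos\lambda(p-\tau)+\sum_j\chi_j(t)V_j(y_j(t)).
$$

We have $p+\tau=t-r$, and $p-\tau=r'$ at $t=2r$. So $Z$ has the required Cauchy data. It also has the required bound, since $0<y_j+u\le p+4\delta<r$ in the last sum. Moreover,

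$$
\begin{aligned}
Z''+\lambda^2Z={}&\chi''\big[\cos\lambda(p-\tau)-\cos\lambda(p+\tau)\big]+2\chi'\lambda\sum_\pm\sin\lambda(p\pm\tau)\\
&+\sum_j\big[\chi_j''V_j(y_j)+2\chi_j'V_j'(y_j)\big].
\end{aligned} \tag{3.2}
$$

*Step 2: the right side of (3.2) in terms of the past of $Z$.* By analyticity we may take $\lambda$ real. For $y\ge0$,

$$
1-\cos\lambda y=\lambda^2\int_0^\infty(y-x)_+\cos\lambda x\,dx,
$$

$$
V_j(y)=\lambda^2\int_0^\infty\Big(\int_{x-y}^\infty G_j\Big)\cos\lambda x\,dx,\qquad
V_j'(y)=\lambda^2\int_0^\infty G_j(x-y)\cos\lambda x\,dx .
$$

Treating the sines in (3.2) in the same way would produce jumps. The auxiliary waves $V_j$ serve to avoid them. By symmetry, $\iint G_j(u)G_j(u')\sin\lambda(u-u')\,du\,du'=0$, and therefore

$$
\int G_j(\rho-y)V_j(y)\,dy=\lambda|\hat G_j(\lambda)|^2\sin\lambda\rho .
$$

Let $S(u)=\int_{-\infty}^u\sigma$. For $\rho\ge\delta$, (3.1) gives

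$$
\frac{\sin\lambda\rho}\lambda=\sum_j\int G_j(\rho-y)V_j(y)\,dy+\int_0^\infty S(\rho-x)\cos\lambda x\,dx, \tag{3.3}
$$

because the last integral equals $\hat\sigma(\lambda)\sin(\lambda\rho)/\lambda$.

We use (3.3) with $\rho=p\pm\tau$, $|\tau|\le\delta$, and substitute $y=y_j(s)$. Only the values $s-s_j\in[-2\delta,\delta]$ contribute, and for these

$$
V_j(y_j(s))=Z(s)-\cos\lambda(s-r).
$$

Thus (3.2) becomes

$$
Z''+\lambda^2Z=\lambda^2\int\ell(t,s)Z(s)\,ds+\lambda^2\int_0^\infty g(t,x)\cos\lambda x\,dx, \tag{3.4}
$$

where, for all real $s$ and $x$,

$$
\ell(t,s)=2\chi'(t)\sum_{j,\pm}G_j(s_j-s\pm\tau),
$$

$$
\begin{aligned}
g(t,x)={}&\chi''\big[(p+\tau-x)_+-(p-\tau-x)_+\big]+2\chi'\sum_\pm S(p\pm\tau-x)-\ell(t,r+x)\\
&+\sum_j\Big[\chi_j''\int_{x-y_j(t)}^\infty G_j+2\chi_j'\,G_j(x-y_j(t))\Big].
\end{aligned}
$$

*Step 3: the kernel.* The function $g$ is independent of $x$ for $x\le8\delta$ and vanishes for $x\ge p+4\delta$. Choose a smooth $\vartheta$ with $\vartheta(x)+\vartheta(-x)=1$ and $\vartheta(x)=1$ for $x\geq\delta$. Then the last integral in (3.4) equals $\int_{\mathbb R}\vartheta(x)g(t,x)\cos\lambda x\,dx$. On the support of this integrand, $\cos\lambda x=Z(r-x)$. So $Z''+\lambda^2Z=-\lambda^2\int m(t,s)Z(s)\,ds$, with

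$$
m(t,s)=-\ell(t,s)-\vartheta(r-s)\,g(t,r-s).
$$

The first term is supported in

$$
r+8\delta\le s\le r+21\delta,\qquad r+29\delta\le t\le2r-29\delta,
$$

and the second in

$$
26\delta\le s\le r+\delta,\qquad r+7\delta\le t\le2r-29\delta .
$$

Hence $m$ is a Volterra kernel with the stated support.

Finally, $\vartheta=1$ on the support of each term of $g$ in which $G_j$ appears without integration. These terms, and those of $\ell$, have the form (1.4), since $\lambda\hat G_j$ is bounded by (3.1). All other terms are Lipschitz. In particular $m\in C^{1/2}$. ∎

### 3.2 Proof of Theorem 1

Choose $0<r_0<r_1<\dots<\varepsilon/5$. Put $t_0=0$ and $t_k=t_{k-1}+2r_k$, so that $t_k\to\infty$. Let $m_k$ and $Z_k$ be given by Lemma 8 with $(r,r')=(r_k,r_{k-1})$. Define

$$
M(t,s)=m_k(t_k-s,\,t_k-t)\qquad\text{if }t_{k-1}\le s\le t\le t_k,
$$

and $M=0$ elsewhere. The first assertion of the theorem is clear, and the second follows from Lemma 4.

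Let $T=t_k+\theta$, with $k\ge0$ and $0<\theta\le2r_{k+1}$. The kernel $K(t,s)=M(T-s,T-t)$ consists of a first block on $[0,\theta]$, followed by translates of $m_k,m_{k-1},\dots,m_1$. No block remembers the preceding ones. We can therefore solve (2.1) block by block, matching Cauchy data.

Let $\Phi(t,\lambda)$ be the $2\times2$ fundamental matrix of (2.1) on $[0,\theta]$, with $\Phi(0,\lambda)=I$. It is obtained by iterating

$$
z(t)=z(0)\cos\lambda t+z'(0)\frac{\sin\lambda t}\lambda-\lambda\int_0^t\sin\lambda(t-s)\,(Kz)(s)\,ds .
$$

Since $K$ vanishes near the diagonal, the iteration stops after a number of steps independent of $\lambda$. So the entries of $\Phi$ are even, entire, and bounded by $C(1+|\lambda|)^Ne^{t|\operatorname{Im}\lambda|}$ for some $N$.

Let $Z$ solve (2.1) with Cauchy data $\operatorname{adj}\Phi(\theta,\lambda)\,\mathbf v_{r_k}(\lambda)$ at $t=0$, where $\operatorname{adj}$ is the adjugate matrix. Its data at $t=\theta$ are $\det\Phi(\theta,\lambda)\,\mathbf v_{r_k}$. On the following blocks it therefore equals $\det\Phi(\theta,\lambda)$ times the translates of $Z_k,\dots,Z_1$.

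Thus, on all of $[0,T]$, $|Z|$ is bounded by a polynomial in $|\lambda|$ times $e^{(2\theta+r_k)|\operatorname{Im}\lambda|}$, and $2\theta+r_k<\varepsilon$. Also $Z(t,0)=1$. Hence $Z$ is a confined wave of radius $\varepsilon$, and Lemma 5 applies. ∎

**Remark.** Set this kernel equal to zero for $t>t_k$, and take a body of depth greater than $\varepsilon$ whose elastic system is controllable at time $T_0$. Controllability fails for $T\le t_k$. It holds for $T\ge t_k+T_0$, by using controls which vanish before $t_k$. So compactly supported $C^{1/2}$ kernels can also make the sharp control time finite and arbitrarily large.

### 3.3 Proof of Theorem 2

Here we use a single mirror, which delays the low frequencies. Fix $\kappa\in(2\alpha,1)$ and an integer $N\geq1$, and put

$$
c_k=2k^{1/\kappa},\qquad Q(\zeta)=\prod_{k\ge1}\Big(1-\frac\zeta{c_k}\Big)^N,\qquad\Theta(\zeta)=\frac{Q(\zeta)}{Q(-\zeta)} .
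$$

Then $|Q(\zeta)|\le e^{C|\zeta|^\kappa}$, and $|\Theta|\le1$ for $\operatorname{Re}\zeta\ge0$. Let $R$ be the inverse Laplace transform of $e^{-2\varepsilon\zeta}\Theta(\zeta)/\zeta^2$. It is real and continuous, it vanishes on $(-\infty,2\varepsilon]$, and $|R(t)|\le Ce^t$. The distribution $h_N(t)=e^{-t}R'(t+2\varepsilon)$ has Fourier transform

$$
\hat h_N(x)=\Theta(1+ix)/(1+ix). \tag{3.5}
$$

The following estimate is proved in the Appendix.

**Lemma 9.** *We have $h_N\in C^\alpha(\mathbb R)$, and $\|h_N\|_{C^\alpha}\to0$ as $N\to\infty$.*

Fix a smooth $\chi$ with $\chi(s)=0$ for $s\le0$ and $\chi(s)=1$ for $s\ge\varepsilon$. Define

$$
K(t,s)=-\chi''(s)R(t+s)-2\chi'(s)R'(t+s),\qquad M(t,s)=K(T-s,T-t).
$$

Both terms of $K$ vanish unless $0<s<\varepsilon<t$. By Lemma 9, $M\to0$ in $C^\alpha(\Delta_T)$ as $N\to\infty$.

The first term of $K$ is Lipschitz on $\Delta_T$. By (3.5), the product of $R'$ with a smooth cutoff has Fourier transform $O(1/(1+|x|))$. So Lemma 4 gives well-posedness.

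It remains to find a confined wave. Put $\zeta=i\lambda$ and

$$
Y(t,\zeta)=e^{-\zeta t}+\zeta^2\int_{\mathbb R}(\chi(s)-1)R(t+s)\,e^{-\zeta s}\,ds .
$$

The integrand is supported in $2\varepsilon-t\le s\le\varepsilon$. So $Y$ is entire in $\zeta$, and $Y=e^{-\zeta t}$ for $t\le\varepsilon$. In the sense of distributions,

$$
(\partial_t^2-\partial_s^2)\big[(\chi(s)-1)R(t+s)\big]=K(t,s).
$$

Hence

$$
Y''-\zeta^2Y=\zeta^2\int K(t,s)e^{-\zeta s}\,ds=\zeta^2KY .
$$

Thus $Y(\cdot,\zeta)$ and $Y(\cdot,-\zeta)$ solve (2.1), and so does

$$
Z(t,\lambda)=e^{\varepsilon\zeta}Q(-\zeta)\,Y(t,\zeta)+e^{-\varepsilon\zeta}Q(\zeta)\,Y(t,-\zeta).
$$

This function is even and entire in $\lambda$, and $Z(t,0)=2$.

For $\operatorname{Re}\zeta\ge2$, the definition of $R$ gives, uniformly on $[0,T]$,

$$
\begin{aligned}
Y(t,\zeta)&=e^{-\zeta t}-e^{\zeta(t-2\varepsilon)}\Theta(\zeta)+\zeta^2\int_0^\infty\chi(s)R(t+s)e^{-\zeta s}\,ds\\
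&=-e^{\zeta(t-2\varepsilon)}\Theta(\zeta)+O(|\zeta|^2),\\
Y(t,-\zeta)&=e^{\zeta t}+O\big(|\zeta|^2e^{\varepsilon\operatorname{Re}\zeta}\big).
\end{aligned}
$$

The two terms $\mp e^{\zeta(t-\varepsilon)}Q(\zeta)$ cancel in $Z$. This proves (2.3) with $b=\varepsilon$ for $\operatorname{Re}\zeta\ge2$, and by evenness for $\operatorname{Re}\zeta\le-2$. In the remaining strip $Y=O(1+|\zeta|^2)$, so (2.3) holds there too. Lemma 5 completes the proof. ∎

## 4 $\omega$-independence

Theorem 3(a) says that $\sum z_n\Psi_n=0$, for data in $H_0^1\times L^2$, forces every $z_n$ to vanish. This is the counterpart of the $\omega$-independence studied in [13]. By Lemma 6, it follows from the next lower bound, which is attained when $K=0$.

**Theorem 10.** *If the kernel $M$ satisfies (1.2), every confined wave on $[0,T]$ has radius at least $T/2$.*

The proof has two parts. We first show that, at most frequencies, the solutions of (2.1) behave like damped free waves. We then compare this with (2.3) by Jensen's formula.

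### 4.1 The solutions at most frequencies

For $0\le\tau\le t\le T$, put

$$
e_\lambda(t,\tau)=i\lambda\int_\tau^tK(t,s)e^{i\lambda s}\,ds-K(t,t)e^{i\lambda t}+K(t,\tau)e^{i\lambda\tau},
$$

$$
\rho(\lambda)^2=\sum_\pm\Big(\|e_{\pm\lambda}\|^2_{L^2(\Delta_T)}+\|e_{\pm\lambda}(\cdot,0)\|^2_{L^2(0,T)}\Big).
$$

**Lemma 11.** *Under (1.2), $\int_{-L}^L\rho(x+iy)^2\,dx=o(L)$ as $L\to\infty$, uniformly for $|y|\le2$.*

*Proof.* The function $K(t,\cdot)$ has modulus of continuity at most $\omega$. Extend it by constants outside $[0,t]$ and average it over intervals of length $1/L$. This gives $K=K_1+K_2$, with $|\partial_sK_1|\le L\omega(1/L)$ and $|K_2|\le\omega(1/L)$. An integration by parts yields

$$
e_\lambda(t,\tau)=\int_\tau^t(i\lambda K_2-\partial_sK_1)(t,s)\,e^{i\lambda s}\,ds-K_2(t,t)e^{i\lambda t}+K_2(t,\tau)e^{i\lambda\tau}.
$$

Apply Plancherel's theorem separately to $K_2$ and $\partial_sK_1$. We get

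$$
\int_{-L}^L|e_{x+iy}(t,\tau)|^2dx\le CL^2\omega(1/L)^2=o(L),
$$

uniformly in $t$, $\tau$ and $|y|\le2$. ∎

For a solution $z$ of (2.1), put

$$
P_\pm=\lambda z\mp iz',\qquad E(t)=\exp\Big(\frac12\int_0^tK(s,s)\,ds\Big).
$$

**Lemma 12.** *For every $\delta>0$ there is $\delta'>0$ with the following property. If $|\operatorname{Im}\lambda|\le1$, $|\lambda|\ge1/\delta'$ and $\rho(\lambda)\le\delta'$, then every solution of (2.1) satisfies*

$$
\big|P_\pm(T)/E(T)-e^{\pm i\lambda T}P_\pm(0)\big|\le\delta\max\big(|P_+(0)|,|P_-(0)|\big).
$$

*Proof.* Put $a_\pm=e^{\mp i\lambda t}P_\pm/(2\lambda)$ and $F=\lambda Kz$. Then

$$
z=a_+e^{i\lambda t}+a_-e^{-i\lambda t},\qquad a_\pm'=\pm\tfrac i2e^{\mp i\lambda t}F. \tag{4.1}
$$

Consider any sequence of solutions with $|\operatorname{Im}\lambda|\le1$, $|\lambda|\to\infty$, $\rho(\lambda)\to0$ and $\max_\pm|a_\pm(0)|=1$. It suffices to show that $a_\pm(T)-E(T)a_\pm(0)\to0$ along a subsequence.

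Write $a_\pm(s)=a_\pm(0)+\int_0^sa_\pm'$ and use the definition of $e_{\pm\lambda}$. This gives

$$
\begin{aligned}
\pm i\lambda\int_0^tK(t,s)a_\pm(s)e^{\pm i\lambda s}ds={}&K(t,t)a_\pm(t)e^{\pm i\lambda t}-K(t,0)a_\pm(0)\mp\tfrac i2(KF)(t)\\
&+a_\pm(0)e_{\pm\lambda}(t,0)+\int_0^te_{\pm\lambda}(t,\tau)a_\pm'(\tau)\,d\tau .
\end{aligned}
$$

Subtracting the two identities, we obtain

$$
iF=K(t,t)\big(a_+e^{i\lambda t}-a_-e^{-i\lambda t}\big)-K(t,0)\big(a_+(0)-a_-(0)\big)-iKF+\mathcal R, \tag{4.2}
$$

where $\|\mathcal R\|_{L^2}\le C\rho(\lambda)(1+\|F\|_{L^2})$.

By (4.1) and (4.2), $|F(t)|\le C+C\int_0^t|F|+|\mathcal R(t)|$. Gronwall's inequality gives

$$
\|F\|_{L^2}\le C+C\rho(\lambda)(1+\|F\|_{L^2}).
$$

So $F$ is eventually bounded in $L^2$, and $\mathcal R\to0$. By compactness, along a subsequence $a_\pm$ converge uniformly, $KF$ converges in $L^2$, and $\operatorname{Im}\lambda$ converges.

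Insert (4.2) in the formula for $a_\pm'$ and integrate from $0$ to $t$. The oscillating terms tend to zero by the Riemann–Lebesgue lemma. The limits therefore satisfy $a_\pm'=\frac12K(t,t)a_\pm$, as required. ∎

### 4.2 Proof of Theorem 10

Let $Z$ be a confined wave of radius $b$, and let $P_\pm(t,\lambda)=\lambda Z\mp iZ_t$. Define

$$
u(\lambda)=\log\max_\pm\max\Big(|P_\pm(0,\lambda)|,\ \frac{|P_\pm(T,\lambda)|}{E(T)}\Big),\qquad
u_0(\lambda)=\log\max_\pm\big|e^{\pm i\lambda T/2}P_\pm(0,\lambda)\big| .
$$

Both functions are subharmonic and not identically $-\infty$. Let $n(r)$ be the mass of the Riesz measure $\Delta u/2\pi$ in $|\lambda|\le r$. By (2.3), $u\le b|\operatorname{Im}\lambda|+o(|\lambda|)$. Jensen's formula then gives

$$
\int_1^L\frac{n(r)}r\,dr\le\frac{2b}\pi L+o(L). \tag{4.3}
$$

Fix $\delta\in(0,1/2)$. For $j\in\mathbb Z$, let $Q_j$ be the square $|\operatorname{Re}\lambda-j|\le1$, $|\operatorname{Im}\lambda|\le1$. Call $j$ *good* if the hypotheses of Lemma 12 hold throughout $Q_j$.

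The function $\rho^2$ is subharmonic. The sub-mean inequality and Lemma 11 therefore give $\sum_{|j|\le L}\max_{Q_j}\rho^2=o(L)$. So all but $o(L)$ of the integers $|j|\le L$ are good.

We have $\max(1,|e^{\pm i\lambda T}|)=|e^{\pm i\lambda T/2}|\,e^{T|\operatorname{Im}\lambda|/2}$. Hence, on a good square, Lemma 12 gives

$$
\Big|u-u_0-\frac T2|\operatorname{Im}\lambda|\Big|\le2\delta\qquad\text{almost everywhere}.
$$

Fix a smooth $\psi\ge0$ supported in $Q_0$, with $\sum_j\psi(\lambda-j)\le1$ and with equality on the real axis. Then $\int_{\mathbb R}\psi=1$. We have $\Delta u_0\ge0$, and $\Delta|\operatorname{Im}\lambda|$ is twice the length measure on $\mathbb R$. So, for good $j$,

$$
\langle\Delta u,\psi(\cdot-j)\rangle\ge T-2\delta\|\Delta\psi\|_{L^1}.
$$

Sum over the good $j$ with $|j|\le r-2$, let $r\to\infty$, and then let $\delta\to0$. We get $\liminf n(r)/r\ge T/\pi$. Together with (4.3), this gives $T\le2b$. Theorem 10 and Theorem 3(a) are proved. ∎

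## 5 Sharp control time

We now prove Theorem 3(b). Let $M$ be Lipschitz. Well-posedness follows from Lemma 4. Let $\Lambda_M$ denote the map $f\mapsto(w(T),w_t(T))$.

**Lemma 13.** *For each $T$, $R_M(T)$ is closed with finite codimension if and only if $R_0(T)$ is.*

*Proof.* Integration by parts shows that the operator in (1.5) is $B=M(t,t)+V$, where $V$ is a Volterra operator with a bounded measurable kernel. Put

$$
D(t)=\exp\Big(\frac12\int_0^tM(s,s)\,ds\Big)\in W^{2,\infty}(0,T).
$$

Then $v=w/D$ solves the elastic problem with control $f/D$ and distributed source

$$
D^{-1}\big[(M(t,t)D'-D'')v+Vw_t\big]. \tag{5.1}
$$

By well-posedness and the Arzelà–Ascoli theorem, $f\mapsto w$ is compact into $C([0,T];H^{-1})$.

The map $f\mapsto Vw_t$ is compact into $L^2(0,T;H^{-1})$. If the kernel of $V$ is smooth and compactly supported in the interior of $\Delta_T$, this follows by integrating by parts. The general case follows by approximating the kernel in $L^2(\Delta_T)$.

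So (5.1) depends compactly on $f$. Consequently $\Lambda_M$ differs by a compact operator from $f\mapsto\mathcal T\Lambda_0(f/D)$, where

$$
\mathcal T(v_0,v_1)=\big(D(T)v_0,\ D(T)v_1+D'(T)v_0\big)
$$

is invertible on $X$. Having closed range of finite codimension is stable under compact perturbations. ∎

Suppose that the elastic system is controllable at $T_0$, and let $T>T_0$. Then $R_M(T)$ is closed by Lemma 13 and dense by Theorem 3(a). So $R_M(T)=X$.

Conversely, suppose that $R_M(T_0)=X$, and let $T>T_0$. The sets $R_0(t)$ increase with $t$. By Lemma 13 they are closed with finite codimension for $t\ge T_0$. Their annihilators $\mathcal N_t$ consist of the data of free elastic solutions whose trace $\gamma_a$ vanishes on $G_t$.

These finite-dimensional spaces decrease, so $\mathcal N_{T'}=\mathcal N_{T''}$ for some $T_0\le T'<T''\le T$. This common space is invariant under the elastic evolution for times in $[0,T''-T']$. If it were nonzero, it would contain an eigenvector of the generator, and $A$ would have an eigenfunction $\phi$ with $\gamma_a\phi=0$ on $\Gamma$. By (1.3), $w(t)$ would then be orthogonal to $\phi$ for every control, contradicting $R_M(T_0)=X$. Hence $R_0(T)=X$. ∎

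## 6 Appendix: proofs

### 6.1 The proof of Lemma 7

Let $H=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, and let $e$ be a real unit vector with $He=e$. Consider the continuous functions $F:\mathbb R\to\mathbb R^2$ equal to $0$ on $(-\infty,0]$ and to $e$ on $[1,\infty)$. On this set, define the map

$$
F\longmapsto H\begin{pmatrix}F_1(2x)\\F_2(2x-1)\end{pmatrix}.
$$

The first entry is prescribed outside $(0,1/2)$ and the second outside $(1/2,1)$. So the map is a contraction, with constant $2^{-1/2}$, for the distance $\max_j\|F_j-\tilde F_j\|_\infty$. Let $F$ be its fixed point.

On a dyadic interval of length $2^{-n}$, $n\ge1$, at most one of the two entries varies. By induction, the oscillation of each $F_j$ on such an interval is at most $C2^{-n/2}$. Hence $F\in C^{1/2}$.

The Fourier transform $\varphi$ of the compactly supported distribution $F'$ satisfies

$$
\varphi(\lambda)=H\operatorname{diag}(1,e^{-i\lambda/2})\,\varphi(\lambda/2).
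$$

For real $\lambda$ both matrices are unitary. So $|\varphi(\lambda)|=|\varphi(2^{-n}\lambda)|$ for all $n$, and thus $|\varphi(\lambda)|=|\varphi(0)|=1$.

Let $\psi$ be smooth and real, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $G_j=F_j-e_j\psi$. Then

$$
\lambda^2\sum_j|\hat G_j|^2=\sum_j\big|\varphi_j-e_j\widehat{\psi'}\big|^2=1-\hat\sigma .
$$

Each term of $\sigma$ is a convolution in which one factor is $\psi'$ or its reflection. So $\sigma$ is smooth and supported in $[-1,1]$. It is real and even because $\hat\sigma$ is. This proves the lemma for $\delta=1$. In general, take $G_j(x/\delta)$ and $\delta^{-1}\sigma(x/\delta)$. ∎

### 6.2 The proof of Lemma 9

We use van der Corput's lemma [5, Ch. VIII, §1.2]: if $\varphi$ is real and $|\varphi''|\ge\mu>0$ on an interval $I$, then

$$
\Big|\int_Ie^{i\varphi}g\Big|\le C\mu^{-1/2}\Big(\sup_I|g|+\int_I|g'|\Big).
$$

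Write $\Theta(1+ix)=\beta(x)^Ne^{-iN\theta(x)}$, where

$$
\beta(x)^2=\prod_k\frac{(c_k-1)^2+x^2}{(c_k+1)^2+x^2},\qquad\theta(x)=\sum_{k,\pm}\arctan\frac x{c_k\pm1}.
$$

The function $\beta$ is even, smaller than $1$, and increasing on $[0,\infty)$. For $x\ge1$,

$$
-\theta''(x)=\sum_{k,\pm}\frac{2x(c_k\pm1)}{\big((c_k\pm1)^2+x^2\big)^2}\ge c\,x^{\kappa-2},\qquad c>0,
$$

as one sees by keeping only the terms with $x^\kappa\le k\le3x^\kappa$.

For $j\ge0$, let $h_{N,j}$ be the part of the inverse Fourier integral of (3.5) over $2^j\le|x|\le2^{j+1}$. On each of these two intervals, the amplitude $\beta^N/(1+ix)$ has supremum and variation at most $C2^{-j}$, uniformly in $N$. After multiplication by $x$, both are at most $C$. Van der Corput's lemma, with phase $tx-N\theta(x)$, gives

$$
\|h_{N,j}\|_\infty\le CN^{-1/2}2^{-j\kappa/2},\qquad\|h_{N,j}'\|_\infty\le CN^{-1/2}2^{j(1-\kappa/2)}.
$$

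Hence $\|h_{N,j}\|_{C^\alpha}\le CN^{-1/2}2^{j(\alpha-\kappa/2)}$, which is summable because $\kappa>2\alpha$. The part over $|x|\le1$ has $C^1$ norm at most $C\beta(1)^N$. Thus

$$
\|h_N\|_{C^\alpha}\le C\big(N^{-1/2}+\beta(1)^N\big)\longrightarrow0. \qquad∎
$$
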